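# False Discoveries in Block-wise Testing of Large Covariance Matrices and the Choice of Block Size in Gene Clustering

Claude

*Autonomous unpublished manuscript*

**Summary.** A bootstrap method for gene clustering cuts a $p\times p$ covariance matrix into $S$ blocks of side $s_0\ge2$, tests each block with a maximum statistic, and applies the Benjamini–Hochberg procedure at level $\alpha$. The available bound on its false discovery rate (FDR) is of order $\alpha\log S$. For prespecified blocks, under marginal eighth moments and a non-degeneracy condition, we prove that the large-sample FDR is at most $C\alpha\sqrt{\log s_0}$, whatever the covariance matrix and the number of blocks. This order is sharp for $s_0\le p^{1-\epsilon}$ and $\alpha\ge p^{-2}$: there are uncorrelated variables with standard normal marginals whose large-sample FDR is at least $1-\exp(-c_\epsilon\alpha\sqrt{\log s_0})$. For jointly normal data it is $O(\alpha)$. With sub-Gaussian marginals, dimension polynomial in the sample size, $s_0\le p^{1-\epsilon}$ and $1/p\le\alpha\le1/4$, the worst-case FDR tends to zero if and only if $\alpha\sqrt{\log s_0}\to0$.

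## 1. Introduction

Groups of co-regulated genes are often found by locating the nonzero parts of a large covariance matrix. Chang, Zhou, Zhou and Wang (2017) proposed a clustering algorithm of this kind that needs no model for the dependence among genes. It partitions the matrix into blocks, computes a multiplier bootstrap $p$-value for the largest studentized entry of each block, and selects blocks by the procedure of Benjamini and Hochberg (1995) (BH hereafter). The blocks are made large enough to offset the factor $\log S$ in the bound of Benjamini and Yekutieli (2001). We ask how the FDR of this algorithm actually depends on the block size.

For arbitrary $p$-values the logarithmic factor is attained (Hommel, 1983). For single correlations, Cai and Liu (2016) obtained asymptotic FDR control under restrictions on the dependence. For correlated two-sided Gaussian tests, Dobriban (2026) showed that BH can exceed its level, Lei (2026) showed that the ratio of the FDR to $\alpha$ can diverge as $\alpha\to0$, and Zhang (2026) proved exact validity under the complete null in several settings.

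The closest work is Wei (2026). It bounds the FDR of two-sided Gaussian tests by $e\alpha$ under the complete null and by $O\{\alpha\log(1/\alpha)\}$ in general, for all correlations and any number of tests. It gives the same bounds for chi-squared group tests. The proof uses two properties: minus the logarithm of each $p$-value is convex, and the conditional probability of a symmetric convex set decreases in each test statistic. Neither is available for block maxima.

We show that the conclusion itself fails for maxima: at any fixed level their FDR can be arbitrarily close to one. We also determine the order of the inflation. In the large-sample limit, under moment and non-degeneracy conditions, the worst FDR is of order $\min\{1,\alpha\sqrt{\log s_0}\}$ for $2\le s_0\le p^{1-\epsilon}$ and $\alpha\ge p^{-2}$. It is governed by the size of the blocks rather than their number. The upper bound rests on a new maximal inequality for the $p$-values of arbitrarily dependent Gaussian maxima.

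Section 2 describes the procedure and states the results. Section 3 applies them to the choice of block size, and Section 4 discusses their limits. Proofs are in Section 5.

## 2. The block testing procedure

### 2.1 The block maximum statistics

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of $\mathbf X=(X_1,\dots,X_p)^{\mathrm T}$, with covariance $\boldsymbol\Sigma=(\sigma_{k\ell})$. The procedure is invariant to location and scale, so we assume $\mathbb EX_k=0$ and $\sigma_{kk}=1$. Let $\hat\sigma_{k\ell}$ and $\hat s_{k\ell}$ be the empirical mean and variance, with divisor $n$, of the products $(X_{ik}-\bar X_k)(X_{i\ell}-\bar X_\ell)$. With independent $N(0,1)$ multipliers $g_i$, put
$$
\tilde t_{k\ell}=\frac{\sqrt n\,\hat\sigma_{k\ell}}{\hat s_{k\ell}^{1/2}},\qquad
\tilde t^\dagger_{k\ell}=\frac{\sum_{i}g_i\{(X_{ik}-\bar X_k)(X_{i\ell}-\bar X_\ell)-\hat\sigma_{k\ell}\}}{(n\hat s_{k\ell})^{1/2}}.
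$$

Fix $2\le s_0\le p$. Split $\{1,\dots,p\}$ into $q=\lceil p/s_0\rceil$ consecutive groups of size $s_0$, the last possibly smaller. Pairs of groups partition $\{(k,\ell):k<\ell\}$ into nonempty blocks $\Lambda_1,\dots,\Lambda_S$, with $q^2/2\le S\le q^2$. A block is *null* if $\sigma_{k\ell}=0$ throughout it. The $p$-value of block $s$ is $\hat P_s=\hat h_s(\hat T_s)$, where
$$
\hat T_s=\max_{\Lambda_s}|\tilde t_{k\ell}|,\qquad
\hat h_s(z)=\mathbb P_g\Big(\max_{\Lambda_s}|\tilde t^\dagger_{k\ell}|>z\Big),
$$
and $\mathbb P_g$ is conditional on the data. We take absolute values and unit bootstrap variances, as in the two-sample test of Chang et al. (2017), and ignore Monte Carlo error.

### 2.2 The false discovery rate and its limit

Let $R$ be the largest $k\ge0$ such that at least $k$ of the $\hat P_s$ are at most $\alpha k/S$. BH rejects the $R$ blocks with the smallest $p$-values. If $V$ of them are null, then $\mathrm{FDR}_n(\alpha)=\mathbb E\{V/(R\vee1)\}$.

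Write $s_{k\ell}=\mathrm{Var}(X_kX_\ell)$. Let $Z$ be the centered Gaussian vector indexed by the entries of the null blocks, with covariance
$$
\Gamma_{k\ell,k'\ell'}=\mathbb E(X_kX_\ell X_{k'}X_{\ell'})/(s_{k\ell}s_{k'\ell'})^{1/2}.
$$
For null $s$, set $T_s=\max_{\Lambda_s}|Z_{k\ell}|$, $h_s(z)=\mathbb P(T_s>z)$ and $P_s=h_s(T_s)$. Let
$$
N(t)=\#\{\text{null }s:P_s\le t\}.
$$

Fix a distribution satisfying (C1) and (C3) below. As $n\to\infty$, the null $\hat P_s$ converge jointly in law to the uniform variables $P_s$, and the other $p$-values tend to zero. Hence $\mathrm{FDR}_\infty(\alpha)=\lim_n\mathrm{FDR}_n(\alpha)$ exists, and it is the FDR of BH applied to these limits.

### 2.3 Theoretical properties

Fix $K\ge105$. Our conditions are one-sample versions of those of Chang et al. (2017).

**(C1)** $\mathbb EX_k^8\le K$ for all $k$.

**(C2)** $\mathbb E\exp(X_k^2/K)\le K$ for all $k$.

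**(C3)** $s_{k\ell}\ge1/K$ for all $k<\ell$.

**Theorem 1.** *Under (C1) and (C3), for all $2\le s_0\le p$ and $0<\alpha<1$,*
$$
\mathrm{FDR}_\infty(\alpha)\le C\alpha\sqrt{\log s_0},
$$
*where $C$ depends only on $K$. If $\mathbf X$ is jointly normal, then $\mathrm{FDR}_\infty(\alpha)\le C\alpha$ with $C$ absolute.*

The square root cannot be improved, even when every block is null.

**Theorem 2.** *For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. If $2\le s_0\le p^{1-\epsilon}$ and $p^{-2}\le\alpha<1$, there is a distribution with $N(0,1)$ marginals and $\boldsymbol\Sigma=\mathbf I_p$, satisfying (C1)–(C3), for which*
$$
\mathrm{FDR}_\infty(\alpha)\ge1-\exp\big(-c_\epsilon\alpha\sqrt{\log s_0}\big).
$$

**Remark 1.** Here the FDR is the size of the Simes (1986) test applied to exact $p$-values of Gaussian maxima. So the bound of Wei (2026, Theorem 3.5) for Euclidean norms does not extend to maximum norms, whatever constant replaces $e$.

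The same threshold appears when $p$ is much larger than $n$. Let $\Psi(x)=x\log(e/x)$ for $0<x<1$, and $\Psi(x)=1$ for $x\ge1$.

**Theorem 3.** *Fix $D\ge1$. Let $2\le s_0\le p\le n^D$ and $1/p\le\alpha\le1/4$. Under (C2) and (C3),*
$$
\mathrm{FDR}_n(\alpha)\le\Psi\big(C\alpha\sqrt{\log s_0}\big)+o(1)\qquad(n\to\infty).
$$
*If also $s_0\le p^{1-\epsilon}$, some distribution of the kind in Theorem 2 has*
$$
\mathrm{FDR}_n(\alpha)\ge1-\exp\big(-\tfrac12c_\epsilon\alpha\sqrt{\log s_0}\big)-o(1).
$$
*The constant $C$ and the $o(1)$ terms depend only on $K$ and $D$.*

No minimum signal strength is assumed. Both upper bounds use the following inequality, which applies to any family of Gaussian maximum tests.

**Proposition 1.** *Consider at most $S$ statistics, each the maximum of at most $b$ coordinates of one centered Gaussian vector with unit variances. Let $N(t)$ count their exact upper-tail $p$-values that are at most $t$. With $\bar\Phi$ the standard normal tail, there are absolute constants $A_0,C$ such that, for $A\ge A_0$ and $\lambda>0$,*
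$$
\mathbb P\Big\{\frac{N(t)}{St}\ge\lambda\text{ for some }t\in[\bar\Phi(2A),\bar\Phi(A)]\Big\}\le\frac{C\mathcal J(A)}\lambda,
$$
*where $\mathcal J(A)=1+A\{\log(1+A^{-2}\log b)\}^{1/2}\le1+\sqrt{\log b}$.*

## 3. Application to gene clustering

Chang et al. (2017) take $s_0\ge\lceil\log p\rceil$ and enlarge it until the estimated number of null blocks is at most $S/\log S$. For sparse matrices this is costly. A tridiagonal $\boldsymbol\Sigma$ has at least $(q-1)(q-2)/2$ null blocks. With the true count in place of the estimate, the requirement allows at most four groups of genes, however large $p$ is.

Theorem 1 permits any prespecified block size, provided that the level is divided by a multiple of $\sqrt{\log s_0}$. For a fixed FDR target and $s_0\le p^{1-\epsilon}$, Theorem 2 shows that no divisor of smaller order suffices. The orders of the divisors in the large-sample limit are as follows.

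| Block side $s_0$ | Benjamini–Yekutieli | Necessary and sufficient under (C1), (C3) | Jointly normal data |
|---|---|---|---|
| bounded | $\log p$ | $1$ | $1$ |
| $\lceil\log p\rceil$ | $\log p$ | $\sqrt{\log\log p}$ | $1$ |
| $p^a$, $0<a<1$ | $\log p$ | $\sqrt{\log p}$ | $1$ |

Across these regimes, larger blocks mean fewer tests but a larger worst-case inflation.

## 4. Conclusion and discussion

The two parts of Theorem 1, together with Theorem 2, locate the source of the inflation. For normal data, two null blocks can have dependent statistics only through nonzero covariances, and those covariances produce true discoveries. For other data, fourth moments can link the null blocks while $\boldsymbol\Sigma$ stays diagonal.

Our results determine orders, and the constants in the proofs are too large for numerical calibration. We have not determined whether the logarithm in $\Psi$ is needed. The lower bound does not cover $s_0=p^{1-o(1)}$. Superpolynomial dimensions and blocks selected from the same data are also left open.

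## 5. Supplementary Materials: proofs

Constants $c,C>0$ may change from line to line. In Sections 5.1 and 5.2 they are absolute. Let $\gamma$ be standard Gaussian measure on $\mathbb R^d$ and $\phi$ the standard normal density. For $y>0$ we use the standard facts that $y\le\phi(y)/\bar\Phi(y)\le y+1$ and that $y\bar\Phi(y)/\phi(y)$ increases.

### 5.1 Three lemmas

Let $T(x)=\max_{j\le b}\langle\theta_j,x\rangle$ with unit vectors $\theta_j$, and let $h(z)=\gamma(T>z)$. Define the strictly increasing function $z(\cdot)$ by $h\{z(y)\}=\bar\Phi(y)$. Define $\xi$ by $T=z(\xi)$, so that $\xi\sim N(0,1)$ under $\gamma$.

**Lemma 1.** *We have $-h'/h\le\phi/\bar\Phi$ almost everywhere. The function $z$ is convex. With $z'$ its right derivative, $L=\log z'$ is nondecreasing and nonpositive, and*
$$
-L(y)\le\tfrac12\log(1+2y^{-2}\log b),\qquad y>0.
$$

*Proof.* Remove repeated vectors and put $\rho_{ij}=\langle\theta_i,\theta_j\rangle$. As in Chernozhukov, Chetverikov and Kato (2015), conditioning on the maximizing coordinate shows that $T$ has density $\phi G$, where
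$$
G(z)=\sum_j\gamma\{x:\langle\theta_i-\rho_{ij}\theta_j,x\rangle\le(1-\rho_{ij})z\text{ for all }i\}.
$$
Since $G$ is nondecreasing, $h\ge G\bar\Phi$. This is the first claim.

Ehrhard's (1983) inequality states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets. Applied to the sublevel sets of $T$, it shows that $z$ is convex. From $\bar\Phi\le h\le b\bar\Phi$ we get $y\le z(y)\le(y^2+2\log b)^{1/2}$ for $y>0$, so convexity forces $z'\le1$. Finally, differentiating $h\{z(y)\}=\bar\Phi(y)$ gives
$$
z'(y)\ge\frac{(\phi/\bar\Phi)(y)}{(\phi/\bar\Phi)\{z(y)\}}\ge\frac y{z(y)}.\qquad\square
$$

The next lemma uses Föllmer's (1985) drift. Perturbing this drift to obtain anti-concentration is an idea of Eldan and Lee (2018); see also Lehec (2016). We run two such drifts with the same noise.

**Lemma 2.** *Let $f_0,f_1\in L^2(\gamma)$ be probability densities with respect to $\gamma$. There are random vectors $U_0\sim f_0\gamma$ and $U_1\sim f_1\gamma$, and a finite random variable $Q\ge0$, such that $U_v=(1-v)U_0+vU_1$ satisfies*
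$$
\mathbb E\big\{F(U_v)f_0(U_0)^{v-1}f_1(U_1)^{-v}e^{v(1-v)Q}\big\}\le\int F\,d\gamma \tag{5.1}
$$
*for every real $v$ and every Borel $F\ge0$. In particular, each $U_v$ has a density.*

*Proof.* Let $B$ be a Brownian motion and $\mathsf P_t$ its semigroup. Consider
$$
dY^i_t=dB_t+u^i_t\,dt,\qquad u^i_t=\nabla\log\mathsf P_{1-t}f_i(Y^i_t),\qquad Y_0^i=0.
$$
Wiener measure weighted by $f_i$ at time one gives a weak solution. The drift is smooth for $t<1$, so solutions are pathwise unique and hence strong. We may therefore use one $B$ for both equations.

Put $U_i=Y^i_1$ and $\mathcal E(u)=\exp(-\int_0^1u\cdot dB-\frac12\int_0^1|u|^2dt)$. The standard properties of this process (Lehec, 2013) are that $U_i\sim f_i\gamma$, that $\int_0^1|u^i|^2dt<\infty$, and, by Itô's formula, that $\mathcal E(u^i)=1/f_i(U_i)$.

Let $u=(1-v)u^0+vu^1$ and $Q=\frac12\int_0^1|u^1-u^0|^2dt$. Then
$$
U_v=B_1+\int_0^1u\,dt,\qquad \mathcal E(u)=\mathcal E(u^0)^{1-v}\mathcal E(u^1)^ve^{v(1-v)Q}.
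$$
If $u$ is stopped when $\int|u|^2dt$ reaches $m$, Girsanov's theorem gives $\mathbb E\{F(B_1+\int u\,dt)\mathcal E(u)\}=\int F\,d\gamma$ for the stopped drift. Restrict to the event that no stopping occurs and let $m\to\infty$. $\square$

The key step shows that $\xi$ cannot concentrate near a threshold whose superlevel sets are convex.

**Lemma 3.** *Let $\tau:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be Borel, with $\{\tau>r\}$ convex for every real $r$. Suppose that $\mathcal K=\{\tau=\infty\}$ has $\gamma(\mathcal K)\ge1/2$. For $A\ge A_0$ and every interval $I$ of length $1/A$,*
$$
A\int e^{\xi^2/2}\,1\{A/2\le\xi\le3A,\ \xi-\tau\in I\}\,d\gamma\le C\mathcal J(A).
$$

*Proof.* Take $A_0$ large, so that $\eta=32/A^2\le1/4$. Let $a_j=(A/2)(1+\eta)^j$ for $j\ge0$. Sums over $j$ run over $a_j\le3A$. There are $O(A^2)$ such points, with spacings of order $1/A$. Let $\nu_a=e^{a\xi-a^2/2}\gamma$, under which $\xi\sim N(a,1)$. Put
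$$
w=2600/A,\qquad \omega(y)=\min\{1,\,L(y+w)-L(y-2w)\}.
$$

*Step 1: three points on a line.* Fix $a=a_j$, so that $4\le\eta a^2/2\le144$. Apply Lemma 2 with $f_1=e^{a\xi-a^2/2}$ and $f_0=e^\kappa1_{\mathcal K}$, where $0\le\kappa\le\log2$. Write $U_\pm=U_{1\pm\eta}$, $\xi_\pm=\xi(U_\pm)$ and $\xi_1=\xi(U_1)$. For a Borel set $\mathcal B$, take $F=1_{\mathcal B}\,d\nu_{(1\pm\eta)a}/d\gamma$ in (5.1). This gives
$$
\mathbb E\big(e^{\Delta_\pm};\,U_\pm\in\mathcal B\big)\le\nu_{(1\pm\eta)a}(\mathcal B), \tag{5.2}
$$
where
$$
\frac{\Delta_\pm}{1\pm\eta}=a(\xi_\pm-\xi_1)\mp\eta\Big(\frac{a^2}2+Q\Big)\pm\frac{\eta\kappa}{1\pm\eta}. \tag{5.3}
$$
On adding these identities $Q$ cancels:
$$
\frac{\Delta_+}{1+\eta}+\frac{\Delta_-}{1-\eta}=a(\xi_++\xi_--2\xi_1)-\frac{2\eta^2\kappa}{1-\eta^2}. \tag{5.4}
$$

By (5.1) with $v=1/2$ and $F=1$, and by Cauchy–Schwarz,
$$
\mathbb Ee^{Q/8}\le\big[\mathbb E\{f_0(U_0)f_1(U_1)\}^{1/2}\big]^{1/2}\le2^{1/4}e^{3a^2/16}.
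$$
Hence $\mathbb P(Q>4a^2)\le2e^{-a^2/4}\le CA^{-4}$.

*Step 2: $\Delta_+$ is small.* Let
$$
Y=\frac{e^{\Delta_+}-1}{1+\eta}+\frac{e^{\Delta_-}-1}{1-\eta}.
$$
Then $Y\ge-3$, and $\mathbb EY\le0$ by (5.2). We claim that
$$
Y\ge c\min(1,\Delta_+^2)-C\big[\omega(\xi_1)+\eta^2+1\{Q>4a^2\}\big]. \tag{5.5}
$$
If $Q>4a^2$ or $\omega(\xi_1)>1/2$, this follows from $Y\ge-3$. If $\max(\Delta_+,\Delta_-)\ge2$, it follows from $Y\ge1$.

In the remaining case, (5.3) gives $\xi_+-\xi_1\le w$ and $a(\xi_--\xi_1)\le8/3-4+1/3<0$. Since $T$ is convex and $U_1$ is the midpoint of $U_-$ and $U_+$,
$$
0<z(\xi_1)-z(\xi_-)\le z(\xi_+)-z(\xi_1)\le z'(\xi_1+w)(\xi_+-\xi_1).
$$
Put $\delta=e^{\omega(\xi_1)}(\xi_+-\xi_1)\in(0,2w]$. The right side above equals $z'(\xi_1-2w)\delta$, which is at most $z(\xi_1)-z(\xi_1-\delta)$. Thus $\xi_1-\xi_-\le\delta$, and
$$
a(2\xi_1-\xi_+-\xi_-)\le aw\{e^{\omega(\xi_1)}-1\}\le C\omega(\xi_1).
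$$
Now (5.4) and the inequality $e^x-1\ge x+c\min(1,x^2)$ prove (5.5). Taking expectations,
$$
\mathbb E\min(1,\Delta_+^2)\le Ce_j^2,\qquad e_j^2=A^{-4}+\int\omega(y)\phi(y-a_j)\,dy. \tag{5.6}
$$

*Step 3: the threshold is crossed in one direction.* We have $\tau(U_+)\le\tau(U_1)$. Otherwise the convex set $\{\tau>\tau(U_1)\}$ would contain $U_0$ and $U_+$, and therefore $U_1$. Moreover, if $\Delta_+\ge-1$, then (5.3) gives $\xi_+-\xi_1\ge2/a\ge1/(2A)$.

Fix a real $r$, and let $\mathcal B=\{\xi-\tau>r\}$ and $\mathcal B'=\{\xi-\tau>r-1/(2A)\}$. The preceding two facts imply
$$
1\{U_1\in\mathcal B'\}\le e^{\Delta_+}1\{U_+\in\mathcal B\}+\min(1,|\Delta_+|).
$$
By (5.2) and (5.6), $\nu_{a_j}(\mathcal B')\le\nu_{a_{j+1}}(\mathcal B)+Ce_j$. Subtract $\nu_{a_j}(\mathcal B)$ and sum over $j$. Telescoping and Cauchy–Schwarz give
$$
\sum_j\nu_{a_j}(\mathcal B'\setminus\mathcal B)\le1+CA\Big(\sum_je_j^2\Big)^{1/2}. \tag{5.7}
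$$

*Step 4: summation.* The sum $\sum_j\phi(y-a_j)$ is at most $CA$ everywhere and at least $cA$ on $[A/2,3A]$. Since $L$ is nondecreasing and nonpositive,
$$
\int_{A/4+2w}^\infty\omega(y)\,dy\le3w|L(A/4)|.
$$
The region $y<A/4+2w\le A/3$ contributes at most $CA^2\bar\Phi(A/6)$ to $\sum_je_j^2$. Hence $\sum_je_j^2\le C\{A^{-2}+|L(A/4)|\}$, and by Lemma 1 the right side of (5.7) is at most $C\mathcal J(A)$.

On $\{A/2\le\xi\le3A\}$ the density of $\sum_j\nu_{a_j}$ is at least $cAe^{\xi^2/2}$. Covering $I$ by three half-open intervals of length $1/(2A)$ completes the proof. $\square$

### 5.2 Proof of Proposition 1

As in Wei (2026), we replace counts by convex functions and stop at the first crossing. Lemma 3 takes the place of the monotonicity used there.

Realize the statistics $T_s$ on $(\mathbb R^d,\gamma)$, with associated $z_s,L_s,\xi_s$. Let $\mathcal R=\{A+i/A:i\in\mathbb Z,\ 0\le i\le A^2\}$. Rounding $\bar\Phi^{-1}(t)$ down to this grid shows that the event in the proposition implies
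$$
\#\{s:\xi_s\ge r\}\ge2\mu\bar\Phi(r)\quad\text{for some }r\in\mathcal R,\qquad\mu=c\lambda S. \tag{5.8}
$$
Call $(s,r)$ *regular* if
$$
L_s(r+i/A)-L_s(r-1/A)\le(i+1)/2\quad\text{for all integers }i\ge0.
$$

*Irregular pairs.* Fix $s$. Take the smallest irregular $r$ and an $i$ violating the inequality. Delete the $i+1$ points $r,\dots,r+i/A$, and repeat with the points that remain. The resulting intervals $[r-1/A,r+i/A]$ have disjoint interiors, and $L_s$ increases by more than $(i+1)/2$ on each. So the number of irregular $r$ is at most
$$
\min\{2|L_s(A/4)|,\ A^2+1\}\le2A|L_s(A/4)|^{1/2}\le C\mathcal J(A).
$$
By Markov's inequality and a union bound over $r$, irregular pairs supply a count of at least $\mu\bar\Phi(r)$ for some $r$ with probability at most $CS\mathcal J(A)/\mu$.

*Regular pairs.* Define the convex functions
$$
\varphi_{s,r}=\Big\{\frac{T_s-z_s(r-1/A)}{z_s(r)-z_s(r-1/A)}\Big\}_+,\qquad
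F_r=\frac1{\bar\Phi(r)}\sum_{s:(s,r)\text{ regular}}\varphi_{s,r},\qquad F^*=\max_{r\in\mathcal R}F_r.
$$
Since $\varphi_{s,r}\ge1\{\xi_s\ge r\}$, it remains to show that $\gamma(F^*>\mu)\le CS\mathcal J(A)/\mu$.

Suppose first that $\gamma(F^*>\mu)\le1/2$. Then $\tau=\min\{r\in\mathcal R:F_r>\mu\}$, with $\min\emptyset=\infty$, satisfies the assumptions of Lemma 3. For $i\ge0$ let
$$
E_{s,i}=\{(i-1)/A<\xi_s-\tau\le i/A\}.
$$
On $\{\tau<\infty\}$, the function $\varphi_{s,\tau}$ vanishes outside these events. If $(s,\tau)$ is regular, convexity of $z_s$ gives $\varphi_{s,\tau}\le(i+1)e^{(i+1)/2}$ on $E_{s,i}$.

For $i\le A^2$, on $E_{s,i}$ we have $A/2\le\xi_s\le3A$ and $1/\bar\Phi(\tau)\le CAe^{-i}e^{\xi_s^2/2}$. Lemma 3 gives
$$
\int_{E_{s,i}}\frac{d\gamma}{\bar\Phi(\tau)}\le Ce^{-i}\mathcal J(A).
$$
For $i>A^2$, the same integral is at most
$$
\sum_{r\in\mathcal R}\frac{\bar\Phi\{r+(i-1)/A\}}{\bar\Phi(r)}\le(i+1)e^{1-i}.
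$$
Summing over $i$ and $s$,
$$
\mu\,\gamma(F^*>\mu)\le\int_{\tau<\infty}F_\tau\,d\gamma\le CS\mathcal J(A). \tag{5.9}
$$

Suppose instead that $\gamma(F^*>\mu)>1/2$. Since $F^*$ is convex and $F^*(0)=0$, its positive level sets are boundaries of convex sets and have measure zero. So $\gamma(F^*>\mu')=1/2$ for some $\mu'>\mu$. Applying (5.9) to $\mu'$ gives $\mu\le2CS\mathcal J(A)$, and the required bound is trivial. $\square$

### 5.3 Proof of Theorem 1

Summing Proposition 1 over all dyadic $A$ would cost a factor that grows with $S$. For covariance entries this loss can be avoided. Let $\varrho=p^{-2}\sum_{k,\ell}\sigma_{k\ell}^2\in(0,1]$.

**Lemma 4.** *Under (C1) and (C3), for $B\ge1$, $0<\alpha\le1$ and $\lambda>0$,*
$$
\mathbb P\Big\{\frac{N(t)}{St}\ge\lambda\text{ for some }t\in[\alpha(\varrho/2)^B,\alpha]\Big\}\le\frac{C_{K,B}\sqrt{\log s_0}}\lambda.
$$

*Proof.* We may assume $\lambda>\max\{4,1/\bar\Phi(A_0)\}$, so no $t\ge\bar\Phi(A_0)$ contributes. Cover the other values of $t$ by the windows $[\bar\Phi(2A),\bar\Phi(A)]$ with $A=2^jA_0$. Proposition 1 applies to each window with $b=2s_0^2$.

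Put $u_0=\min(\varrho^{1/12},s_0^{-2})$ and $u=\min(\alpha,u_0)\le1/4$. Then $\alpha(\varrho/2)^B\ge u^{13B+1}$. Because $\log\{1/\bar\Phi(A)\}\asymp A^2$, the interval $[u^{13B+1},u]$ meets only $O_B(1)$ windows. It remains to treat $t\ge u_0$.

If $u_0=s_0^{-2}$, the relevant windows have $A\le2\sqrt{\log s_0}$. As $\log(1+x)\le\sqrt x$, we have $\mathcal J(A)\le1+A^{1/2}(\log b)^{1/4}$. These bounds sum to at most $C\sqrt{\log s_0}$.

Suppose now that $u_0=\varrho^{1/12}$. For $\lambda\ge4$ and any $v>0$, rounding $t$ up to a power of two and applying Chebyshev's inequality gives
$$
\mathbb P\{N(t)\ge\lambda St\text{ for some }t\in[v,1]\}\le\sum_{t=2^{-i}\in[v,1]}\frac{16\,\mathrm{Var}\,N(t)}{(\lambda St)^2}. \tag{5.10}
$$

The normal comparison inequality (Li and Shao, 2002, Theorem 2.1) implies that changing the correlations of a standard normal vector from $r^0_{ij}$ to $r^1_{ij}$ increases its distribution function by at most $(2\pi)^{-1}\sum_{i<j}(\arcsin r^1_{ij}-\arcsin r^0_{ij})_+$. Apply it to the variables $\pm Z_e$ of two blocks, comparing with the case in which the blocks are independent. Summing over pairs of blocks gives
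$$
\mathrm{Var}\,N(t)\le\sum_{e,e'}|\Gamma_{e,e'}|.
$$

Let $U=\mathbf X^{\mathrm T}\mathbf X'/p$, with $\mathbf X'$ an independent copy of $\mathbf X$. Then $\mathbb EU^2=\varrho$ and $\mathbb EU^8\le K^2$, so $\mathbb EU^4\le C\varrho^{2/3}$ by Hölder's inequality. Also
$$
\sum_{k,\ell,k',\ell'}\{\mathbb E(X_kX_\ell X_{k'}X_{\ell'})\}^2=p^4\,\mathbb EU^4.
$$
By (C3) and Cauchy–Schwarz, $\mathrm{Var}\,N(t)\le Cp^4\varrho^{1/3}$. Therefore
$$
S^{-2}\,\mathrm{Var}\,N(t)\le Cs_0^4\varrho^{1/3}\le Cu_0^2,
$$
and (5.10) with $v=u_0$ is at most $C/\lambda^2$. $\square$

*Proof of Theorem 1.* Let $S_1$ be the number of non-null blocks, and let $k_0=S_1\vee1$. Since $qs_0\le2p$,
$$
\varrho\le(2S_1+q)s_0^2/p^2\le12(k_0/S)^{1/2}. \tag{5.11}
$$
Thus $k_0/S\ge(\varrho/2)^8$. Define
$$
\mathcal M(\alpha)=\max_{k_0\le k\le S}\frac{N(\alpha k/S)}k. \tag{5.12}
$$

In the limit, $R=S_1+V$ and $V=N(\alpha R/S)$. If $0<R\le2S_1$, then $V/R\le N(2\alpha S_1/S)/S_1$, whose mean is at most $2\alpha$. If $R>2S_1$, then $\mathcal M(\alpha)\ge1/2$. Hence
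$$
\mathrm{FDR}_\infty(\alpha)\le2\alpha+\mathbb P\{\mathcal M(\alpha)\ge1/2\},
$$
and Lemma 4 with $\lambda=1/(2\alpha)$ proves the first claim.

For normal data and null entries, $\Gamma_{k\ell,k'\ell'}=\sigma_{kk'}\sigma_{\ell\ell'}+\sigma_{k\ell'}\sigma_{\ell k'}$. At most $2S_1+q$ ordered pairs of groups carry a nonzero entry of $\boldsymbol\Sigma$. So at most $(2S_1+q)^2$ ordered pairs of null blocks have dependent statistics, and $\mathrm{Var}\,N(t)\le(2S_1+q)^2t$. We may assume $\alpha\le1/8$. Then (5.10) with $\lambda=1/(2\alpha)$ and $v=\alpha k_0/S$ gives
$$
\mathbb P\{\mathcal M(\alpha)\ge1/2\}\le C\alpha\frac{(2S_1+q)^2}{Sk_0}\le C\alpha.\qquad\square
$$

### 5.4 Proof of Theorem 2

We build $J\asymp\sqrt{\log s_0}$ independent components. Each accounts for a fixed share of the tail of a block maximum at its own level, and each is shared by just enough blocks to cause a rejection at that level. Using a separate event for each rank is the principle behind Hommel's (1983) example. Here the events must come from sample covariances.

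Constants may depend on $\epsilon$. If $s_0$ is bounded, take independent normal variables. The $P_s$ are then independent and $\mathrm{FDR}_\infty(\alpha)=\alpha$. So assume that $s_0$, and hence $p$ and $q\ge p^\epsilon$, are large.

*Step 1: parameters.* Let $m$ be the largest power of two with $2m\le q-1$. Let $M$ be the smallest power of two with $M\ge s_0$. Let $J$ be the largest integer with
$$
2J2^{J^2}\le\min(s_0,\sqrt m).
$$
Then $J\ge c\sqrt{\log s_0}$. Define $z_*<z^*$ by
$$
M\bar\Phi(z_*)=\alpha\sqrt m/S,\qquad M\bar\Phi(z^*)=\alpha/S,
$$
and put $\delta=1/z_*$. Both normal tails lie in $[1/(4p^4),1/p]$, so $1.9\log p\le z_*^2\le(z^*)^2\le9\log p$. Also $\frac12\log m=\int_{z_*}^{z^*}\phi/\bar\Phi\le2z^*(z^*-z_*)$. It follows that
$$
z^*\le3z_*,\qquad J^2\delta^2\le1/2,\qquad\delta(z^*-z_*)\ge c. \tag{5.13}
$$

*Step 2: clusters.* For an integer $d\le J^2$, a *cluster of order $d$* consists of the $2^d$ standard normal variables
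$$
(1-d\delta^2)^{1/2}\zeta_0+\delta(\pm\zeta_1\pm\dots\pm\zeta_d),
$$
where the $\zeta_i$ are independent $N(0,1)$. Let $\pi_d(z)$ be the probability that their largest absolute value exceeds $z$. It lies between $\mathbb P(Y_d>z)$ and $2\mathbb P(Y_d>z)$, where $Y_d=(1-d\delta^2)^{1/2}\zeta_0+\delta\sum_{i=1}^d|\zeta_i|$. The cumulant generating function of $Y_d$ is
$$
\psi_d(\lambda)=\lambda^2/2+d\,g(\delta\lambda),\qquad g=\log(2\Phi).
$$

For real $d\in[0,J^2]$ and $z\in[z_*,z^*]$, put $H(d,z)=\min_\lambda\{\psi_d(\lambda)-\lambda z\}$. We have $-1<g''<0$, and $0<g'<1$ on $[0,\infty)$. So $1/2\le\psi_d''\le1$, the minimizer $\lambda$ lies in $[z/2,z]$, and
$$
\partial_dH=g(\delta\lambda)\in[0,\log2],\qquad
\partial_z\partial_dH=\frac{\delta g'(\delta\lambda)}{\psi_d''(\lambda)}\ge\delta g'(3). \tag{5.14}
$$

After exponential tilting by $\lambda$, the variable $Y_d-z$ is a centered normal with variance in $[1/2,1]$ plus an independent centered variable with variance at most $1/2$. Its density is therefore bounded above, and by Chebyshev's inequality it is bounded below on $[0,1]$. Undoing the tilt gives
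$$
\pi_d(z)\asymp z^{-1}e^{H(d,z)}. \tag{5.15}
$$

*Step 3: each order has its own level.* Put
$$
y(d)=z_*+(z^*-z_*)d/J^2,\qquad w(d)=\int_d^{J^2}(\partial_dH)\{v,y(v)\}\,dv.
$$
For $1\le j\le J$, set $d_j=jJ$, $z_j=y(d_j)$ and $n_j=\lceil e^{w(d_j)}\rceil\le2^{J^2-d_j}$. By (5.13) and (5.14),
$$
\begin{aligned}
&w(d_i)+H(d_i,z_j)-w(d_j)-H(d_j,z_j)\\
&\qquad=\int_{d_j}^{d_i}\big[(\partial_dH)(v,z_j)-(\partial_dH)\{v,y(v)\}\big]\,dv\le-c(i-j)^2.
\end{aligned}
$$
Together with (5.15), this yields
$$
t_j:=M\sum_{i=1}^Jn_i\pi_{d_i}(z_j)\le CMn_j\pi_{d_j}(z_j). \tag{5.16}
$$
Since $\sum_in_i2^{d_i}\le J2^{J^2}$, we also have $M\bar\Phi(z_j)\le t_j\le\sqrt m\,M\bar\Phi(z_j)$. Thus $1\le St_j/\alpha\le m$, and
$$
k_j:=\lceil St_j/\alpha\rceil\le\min(m,\,2St_j/\alpha).
$$

*Step 4: the distribution of $\mathbf X$.* For each $j$, partition $\{0,\dots,m-1\}$ into $\lfloor m/k_j\rfloor$ classes of size at least $k_j$. Give each class $n_j$ clusters of order $d_j$, all clusters being independent. For $0\le b<m$, list the variables in the clusters of the $J$ classes containing $b$ as $W_{b,0},W_{b,1},\dots$. This uses at most $J2^{J^2}\le M/2$ positions. Fill the list to length $s_0$ by repeating $W_{b,0}$.

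Identify integers with their binary expansions, and write $\oplus$ for bitwise addition modulo two. Let $\chi_{a,i}=(-1)^{\langle(a,i),\beta\rangle}$ for $a<m$ and $i<M$, where $\beta$ is a uniform binary vector. These signs are orthonormal, and $\chi_{a,i'}\chi_{b,i}=\chi_{a\oplus b,\,i'\oplus i}$.

Take $G\sim N(0,1)$, with $G$, $\beta$ and $W$ independent. Fill $m$ left groups and $m$ right groups with the variables
$$
X^{\mathrm L}_{a,i}=\chi_{a,i}\,G,\qquad X^{\mathrm R}_{b,i}=\chi_{b,i}\,W_{b,i},\qquad0\le i<s_0.
$$
Let all remaining coordinates be independent $N(0,1)$.

Every marginal is $N(0,1)$, so (C1) and (C2) hold. Orthogonality of the signs and $\mathbb EG=0$ give $\boldsymbol\Sigma=\mathbf I_p$. The $X_k^2$ are squares of jointly normal variables, so $s_{k\ell}=\mathbb E(X_k^2X_\ell^2)\ge1$ for $k\ne\ell$. This is (C3).

*Step 5: the rejections.* We have $X^{\mathrm L}_{a,i'}X^{\mathrm R}_{b,i}=G\chi_{a\oplus b,\,i'\oplus i}W_{b,i}$. Comparing covariances, the corresponding entries of $Z$ have the joint law of
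$$
W_{b,i}^{(a\oplus b,\ i'\oplus i)},
$$
where the $W^{(v,v')}$, for $v<m$ and $v'<M$, are independent copies of $W$. A left–right block involves at most $M$ copies, so its tail function satisfies $h_s(z_j)\le t_j$.

Suppose that a cluster of order $d_j$ exceeds $z_j$ in absolute value in a copy $(v,v')$ with $v'<M/2$. For each $b$ in its class, the exceeding variable has a position $i<M/2$. It occurs in block $(v\oplus b,b)$, because $i\oplus v'<M/2<s_0$. Hence at least $k_j$ blocks have $P_s\le t_j\le\alpha k_j/S$, and BH makes a rejection.

These cluster events are independent. By (5.16), the probabilities of those of order $d_j$ sum to
$$
m\,\frac M2\Big\lfloor\frac m{k_j}\Big\rfloor n_j\pi_{d_j}(z_j)\ge\frac{cm^2t_j}{k_j}\ge\frac{c\alpha m^2}S\ge c\alpha.
$$
Every block is null, so $\mathrm{FDR}_\infty(\alpha)\ge1-e^{-c\alpha J}$. $\square$

### 5.5 Proof of Theorem 3

Now let $S_1$ count the blocks containing an entry with $|\sigma_{k\ell}|\ge n^{-1/4}$, and let $k_0=S_1\vee1$. Define $\mathcal M$ by (5.12), and define $\hat{\mathcal M}$ in the same way from the null $\hat P_s$. We first show that, uniformly in $x>0$,
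$$
\mathbb P\{\mathcal M(\alpha/2)\ge x\}-o(1)\le\mathbb P\{\hat{\mathcal M}(\alpha)\ge x\}\le\mathbb P\{\mathcal M(2\alpha)\ge x\}+o(1). \tag{5.17}
$$

*Step 1: the bootstrap.* Let $\Omega_n$ be the event that every sample average of a product of at most four coordinates is within $n^{-2/5}$ of its mean. Truncating the coordinates at $\log n$ and using (C2) and Hoeffding's inequality gives $\mathbb P(\Omega_n)\to1$.

For null entries, put $Z^{(n)}_{k\ell}=(ns_{k\ell})^{-1/2}\sum_iX_{ik}X_{i\ell}$, and let $T_s^{(n)}=\max_{\Lambda_s}|Z^{(n)}_{k\ell}|$. On $\Omega_n$, for large $n$:

- each of the $S_1$ blocks has $\hat T_s\ge cn^{1/4}$, and hence $\hat P_s\le\alpha/S$;
- each null block has $|\hat T_s-T_s^{(n)}|\le Cn^{-3/10}$;
- the bootstrap correlations of null entries are within $\delta_n=Cn^{-2/5}$ of $\Gamma$.

Compare the vectors $(\pm\tilde t_e^\dagger)$ and $(\pm Z_e)$ on a null block. Add independent $N(0,\delta_n)$ variables to the coordinates of one, and a common $N(0,\delta_n)$ variable to all coordinates of the other. The variances then agree and the covariances are ordered, so Slepian's inequality orders the maxima. The roles of the two vectors can be exchanged. With $\varepsilon=n^{-1/8}$, this gives on $\Omega_n$
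$$
h_s(T_s^{(n)}+2\varepsilon)-n^{-4D}\le\hat P_s\le h_s(T_s^{(n)}-2\varepsilon)+n^{-4D}.
$$

Let $c_s(t)=h_s^{-1}(t)$. The BH thresholds $t$ lie in $[n^{-3D},1/4]$, so $c_s(t/2)\le C\sqrt{\log n}$. By Lemma 1, $\log h_s$ changes by $o(1)$ over a distance $3\varepsilon$ in this range. Hence, on $\Omega_n$ and for large $n$,
$$
T_s^{(n)}\ge c_s(t/2)-\varepsilon\ \Longrightarrow\ \hat P_s\le t\ \Longrightarrow\ T_s^{(n)}\ge c_s(2t)+\varepsilon. \tag{5.18}
$$

*Step 2: Gaussian approximation.* For a vector $v$, a level $a$ and $k_0\le k\le S$, take the $\lceil xk\rceil$th largest of the numbers $\max_{\Lambda_s}|v_e|-c_s(ak/S)$ over null $s$. Let $\Theta_a(v)$ be the maximum over those $k$ for which it exists. If there is no such $k$, the events in (5.17) are empty. We have $\{\mathcal M(a)\ge x\}=\{\Theta_a(Z)\ge0\}$. By (5.18), it suffices to prove
$$
\mathbb P\{\Theta_a(Z^{(n)})\ge y+\varepsilon\}\le\mathbb P\{\Theta_a(Z)\ge y\}+o(1) \tag{5.19}
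$$
uniformly in $y$, and the same with $Z$ and $Z^{(n)}$ exchanged.

We use Lindeberg's replacement method, as Chatterjee (2005) does for smoothed maxima. Let $\varsigma(u)=1/(1+e^{-u})$. Approximate the $j$th largest of $y_1,\dots,y_m$ by the solution $\mu$ of
$$
\sum_i\varsigma\{\theta(y_i-\mu)\}=j-\tfrac12.
$$
The error is at most $\log(2m)/\theta$. Since $|\varsigma''|,|\varsigma'''|\le\varsigma'$, implicit differentiation shows that if the $y_i$ are curves with $r$th derivatives $O(\theta^{r-1})$ for $r=1,2,3$, then so is $\mu$. The constants do not depend on $m$ or $j$.

The function $\Theta_a$ is a composition of three order statistics. With $\theta=C\varepsilon^{-1}\log n$, we obtain a smooth approximation within $\varepsilon/3$. Composing it with a smooth step gives a function $f$ with
$$
1\{\Theta_a\ge y+\varepsilon\}\le f\le1\{\Theta_a\ge y\},
$$
whose third derivative in any direction $v$ is at most $C\varepsilon^{-3}(\log n)^2\|v\|_\infty^3$ in absolute value.

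By (C2), $\mathbb E\max_{k,\ell}|X_kX_\ell|^3\le C(\log n)^3$, and $\mathbb E\|Z\|_\infty^3$ obeys the same bound. Replacing the $n$ summands of $Z^{(n)}$ one at a time by Gaussian vectors with the same covariance gives
$$
|\mathbb Ef(Z^{(n)})-\mathbb Ef(Z)|\le Cn^{-1/2}\varepsilon^{-3}(\log n)^5=o(1).
$$
This proves (5.19) in both directions, and hence (5.17).

*Step 3: conclusion.* The argument for (5.11), together with $k_0/S\ge n^{-2D}$, gives
$$
\varrho\le12(k_0/S)^{1/2}+n^{-1/2}\le13(k_0/S)^{1/(4D)}.
$$
So $k_0/S\ge(\varrho/2)^{16D}$. Condition (C2) implies (C1) with a larger constant, and Lemma 4 gives $\mathbb P\{\mathcal M(2\alpha)\ge x\}\le C\alpha\sqrt{\log s_0}/x$.

On $\Omega_n$ we have $R\ge S_1$, so $V/(R\vee1)\le\min\{1,\hat{\mathcal M}(\alpha)\}$. Integrating the tail bound, as in the linking argument of Su (2018), we obtain
$$
\mathrm{FDR}_n(\alpha)\le\int_0^1\min\Big(1,\frac{C\alpha\sqrt{\log s_0}}x\Big)dx+o(1)=\Psi\big(C\alpha\sqrt{\log s_0}\big)+o(1).
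$$

For the lower bound, take the distribution of Theorem 2 at level $\alpha/2$. Then $k_0=1$, $\mathrm{FDR}_n(\alpha)=\mathbb P\{\hat{\mathcal M}(\alpha)\ge1\}$ and $\mathrm{FDR}_\infty(\alpha/2)=\mathbb P\{\mathcal M(\alpha/2)\ge1\}$. The left inequality in (5.17) completes the proof. $\square$
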